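# Doubly Robust Learning of Dynamic Treatment Regimes with One Q-Function per Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $n^{-1/2}$ regret bounds for doubly robust learning over a general class of dynamic treatment regimes (DTRs) assume accurate estimates of the Q-functions of every candidate regime. We show that estimates of the optimal Q-functions suffice, whether or not the class is correctly specified. Our estimator follows a member of the class and hands over to the greedy rule once the estimated loss exceeds a learned threshold. Suppose that the stage-$t$ Q-function and propensity score have $L_2$ errors $\alpha_t$ and $\beta_t$, and that the class has specification error $\Delta$. The regret is then of order at most
$$
n^{-1/2}+\sum_t\alpha_t\beta_t+\sum_{t<s}\min\{\beta_t\alpha_s,\ \beta_t\sqrt\Delta,\ \Delta\}.
$$
This rate is minimax optimal for black-box nuisance estimates, and estimators confined to the class can lose a power of $n$. Under correct specification the cross-stage terms vanish, and backward induction within the class attains the optimal rate.

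## 1 Introduction

A caseworker, physician or school often treats the same person several times and learns about that person between decisions. A DTR specifies how this information determines each treatment. When a DTR is learned from observational records, both the assignment probabilities and the consequences of treatment must be estimated, usually at rates slower than $n^{-1/2}$. This paper asks which of these estimation errors matter for welfare.

Our starting point is the main result of Sakaguchi (2024, Theorem 4.3). It gives regret $O_p(n^{-1/2})$ for backward induction with augmented inverse probability weighting (AIPW). Beyond ignorability, boundedness, overlap and an entropy bound, it has three requirements:

1. The Q-functions can be estimated uniformly over all continuation policies in the class.
2. The Q-function error at each stage has a product of order $n^{-1/2}$ with the propensity errors at that stage and at earlier stages.
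3. The class is correctly specified from the second stage on.

We replace the first requirement by estimation of one function per stage, the optimal Q-function. We then show that either of the other two can be relaxed. If the class is correctly specified, backward induction needs only the same-stage products (Theorem 4.2). If the cross-stage products are also small, correct specification is unnecessary. Our main result, Theorem 4.1, covers both cases and all intermediate ones with a single estimator, which uses no knowledge of the error levels. Theorem 4.4 shows that every term in its bound is needed.

The difficulty is that the optimal Q-function is the wrong augmentation for a suboptimal regime. The AIPW criterion acquires a bias equal to early propensity errors times the later losses of the regime. In a misspecified class these losses need not be small for any candidate. We therefore allow each candidate to hand over to the greedy rule when its estimated loss exceeds a threshold. Optimality of the thresholds forces the losses to be no larger in $L_2$ than the Q-function errors, up to a constant and a remainder that is small in $L_1$. The bias is then of second order at the two regimes that matter: the best one and the selected one.

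The resulting DTR may lie outside the original class, and this is unavoidable. When all nuisance errors are of order $n^{-1/4}$, our regret is $O(n^{-1/2})$, whereas every estimator confined to a misspecified class can have regret of order $n^{-1/4}$ (Theorem 5.1). We treat the horizon and the overlap level as fixed and do not track the dependence on them.

### Related Literature

Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou, Athey and Wager (2023) study single-stage policy learning. Sakaguchi (2021) treats several stages by inverse probability weighting. The closest work is Sakaguchi (2024), whose framework and recursive score we use. Theorem 5.1 of that paper dispenses with correct specification, but it fits Q-functions for every candidate DTR. Cao and Zhou (2024) also impose nuisance conditions uniformly over continuation policies.

Zhang et al. (2013) suggested inserting Q-learning estimates into the AIPW criterion as a computational shortcut. Sakaguchi (2024) describes this as a heuristic, and Section 5 determines its worst-case regret. Liu et al. (2018) use related augmentations in randomized trials. Nie, Brunskill and Wager (2021) obtain policy-free nuisance functions for the special class of when-to-treat rules. Their remainder also involves propensity errors times advantages, which they control by assumption.

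For evaluating a fixed regime, same-stage products are known as sequential double robustness (Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017). Williams et al. (2024) use the associated pseudo-outcomes to learn DTRs. Our Lemma A.1 combines this expansion with the welfare decomposition of Kakade and Langford (2002) and Murphy (2005).

Overriding a policy when an advantage crosses a threshold appears in safe reinforcement learning (Wagener, Boots and Cheng, 2021). Leaving the comparison class to improve a rate is familiar from aggregation (Audibert, 2007) and from policy learning with abstention (Sawarni et al., 2025). To our knowledge, its use to restore double robustness is new. Our lower bounds adopt the structure-agnostic framework and random-sign perturbations of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025), who study the estimation of functionals.

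### Structure of the Paper

Section 2 sets up the problem and Section 3 defines the estimators. Section 4 gives the regret bounds. Section 5 analyzes the shortcut of Zhang et al. (2013), and Section 6 offers closing comments. All proofs are in the appendices.

## 2 Setup

### 2.1 Dynamic Treatment Framework

There are $T\ge2$ stages. At stage $t$ we observe a state $S_t$, then a treatment $A_t$ in a finite set $\mathcal A_t$, and then an outcome $Y_t$. An underline denotes a sequence up to the indicated stage, and the history is $H_t=(\underline A_{t-1},\underline S_t)$. Observed variables equal the potential variables $Y_t(\underline a_t)$ and $S_t(\underline a_{t-1})$ evaluated at the realized treatments.

The data are $n$ independent copies of $Z=(\underline A_T,\underline S_T,\underline Y_T)$, and $\mathbb E_n$ denotes their average. The propensity score is $e_t(h,a)=\mathbb P(A_t=a\mid H_t=h)$.

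**Assumption 2.1 (Sequential Ignorability).** For each $t$ and $\underline a_T$, given $H_t$, the treatment $A_t$ is independent of $(\{Y_s(\underline a_s)\}_{s\ge t},\{S_s(\underline a_{s-1})\}_{s>t})$.

**Assumption 2.2 (Bounded Outcomes).** All potential outcomes lie in $[-1,1]$.

### 2.2 Dynamic Treatment Choice Problem

A DTR $\sigma=(\sigma_1,\dots,\sigma_T)$ consists of maps from histories to treatments. Its welfare $W(\sigma)$ is the expected total outcome when it is followed. We write $f(h,\sigma_t)$ for $f(h,\sigma_t(h))$.

Fix a class $\Pi=\Pi_1\times\dots\times\Pi_T$, and let $\mathcal A_t(h)=\{\pi_t(h):\pi_t\in\Pi_t\}$ be the set of feasible arms. A DTR is *feasible* if it always selects a feasible arm. A feasible DTR need not belong to $\Pi$, but it respects restrictions such as irreversible stopping.

**Assumption 2.3 (Overlap).** For some $\eta\in(0,1)$, $e_t(h,a)\ge\eta$ whenever $a\in\mathcal A_t(h)$.

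Define
$$
w^\sigma_{t:s}=\prod_{r=t}^s\frac{\mathbf 1\{A_r=\sigma_r(H_r)\}}{e_r(H_r,A_r)},
$$
with empty products equal to one. For feasible $\sigma$, these assumptions give the standard identification formula (Robins, 1986)
$$
W(\sigma)=\mathbb E\Big[\sum_{t=1}^T w^\sigma_{1:t}Y_t\Big].\tag{1}
$$
The regret of $\sigma$ is $R(\sigma)=\sup_{\pi\in\Pi}W(\pi)-W(\sigma)$. We assume the usual measurability of suprema and maximizers.

## 3 Learning the Optimal DTR

### 3.1 Optimal Q-Functions and Specification Error

Starting from $V^*_{T+1}=0$, define
$$
Q_t^*(h,a)=\mathbb E[Y_t+V^*_{t+1}(H_{t+1})\mid H_t=h,A_t=a],\qquad V_t^*(h)=\max_{a\in\mathcal A_t(h)}Q_t^*(h,a).
$$
The *loss* of a feasible arm is $G_t(h,a)=V_t^*(h)-Q_t^*(h,a)\in[0,2T]$. The *specification error* of $\Pi$ is
$$
\Delta=\sum_{t=2}^T\Delta_t,\qquad\text{where}\quad\Delta_t=\inf_{\pi_t\in\Pi_t}\mathbb E[G_t(H_t,\pi_t)].
$$

Let $Q_t^{\pi}$ be defined like $Q_t^*$, with the later arms chosen by $\pi$. The correct specification condition of Sakaguchi (2024, Assumption 3.1) asks for $\pi^*\in\Pi$ such that, for every $t\ge2$, $\pi_t^*(H_t)$ almost surely maximizes $Q_t^{\pi^*}(H_t,\cdot)$ over the feasible arms. By backward induction this implies $Q_t^{\pi^*}=Q_t^*$ and $\Delta=0$.

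Let $\hat e_t$ and $\widehat Q_t$ estimate $e_t$ and $Q_t^*$. Set $\widehat\Gamma_{T+1}=0$ and
$$
\widehat\Gamma_t(\sigma)=\widehat Q_t(H_t,\sigma_t)+\frac{\mathbf 1\{A_t=\sigma_t(H_t)\}}{\hat e_t(H_t,A_t)}\Big(Y_t+\widehat\Gamma_{t+1}(\sigma)-\widehat Q_t(H_t,A_t)\Big).\tag{2}
$$
This score depends on $\sigma$ only through $\sigma_{t:T}$. The same $\widehat Q_t$ is used for every $\sigma$.

### 3.2 Learning through Backward Induction

The backward estimator $\hat\pi^B\in\Pi$ solves, for $t=T,\dots,1$,
$$
\hat\pi_t^B\in\arg\max_{\pi_t\in\Pi_t}\mathbb E_n\big[\widehat\Gamma_t(\pi_t,\hat\pi^B_{(t+1):T})\big].\tag{3}
$$

### 3.3 Learning with Handover

Let the greedy rule $\hat\pi_t^Q(h)$ maximize $\widehat Q_t(h,\cdot)$ over $\mathcal A_t(h)$, with ties broken in a fixed order. The estimated loss is $\widehat G_t(h,a)=\widehat Q_t(h,\hat\pi_t^Q)-\widehat Q_t(h,a)$.

For $\pi\in\Pi$ and $\lambda=(\lambda_2,\dots,\lambda_T)\in[0,\infty]^{T-1}$, define the *handover regime* $\pi^\lambda$ by $\pi_1^\lambda=\pi_1$ and, for $t\ge2$,
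$$
\pi_t^\lambda(h_t)=\begin{cases}\pi_t(h_t)&\text{if }\widehat G_s(h_s,\pi_s)\le\lambda_s\text{ for all }2\le s\le t,\\ \hat\pi_t^Q(h_t)&\text{otherwise.}\end{cases}\tag{4}
$$
Here $h_s$ is the stage-$s$ history contained in $h_t$. Once a threshold is exceeded, the greedy rule is used at all remaining stages. Let $\Pi^+$ be the set of all $\pi^\lambda$. Its members are feasible, and it contains $\Pi$.

**Algorithm 1 (Doubly robust learning with handover).**

1. On an auxiliary sample, fit $\hat e_t$ and $\widehat Q_t$ for each $t$, the latter for example by Q-learning.
2. Form the scores (2) and the class $\Pi^+$.
3. Return $\hat\pi^H\in\arg\max_{\sigma\in\Pi^+}\mathbb E_n[\widehat\Gamma_1(\sigma)]$.

## 4 Statistical Properties

**Assumption 4.1 (Nuisance Estimates).** The functions $\hat e_t$ and $\widehat Q_t$ come from an independent auxiliary sample. At feasible arms, $\eta\le\hat e_t\le1$ and $|\widehat Q_t|\le T$.

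Sample splitting and truncation enforce this assumption, and truncation cannot increase the errors. We condition on the auxiliary sample throughout. Expectations of fitted functions are over a fresh copy of $Z$.

Let $I_t=\mathbf 1\{A_t\in\mathcal A_t(H_t)\}$ and $\|f\|_t^2=\mathbb E[I_tf(H_t,A_t)^2]$. The nuisance errors are
$$
\alpha_t=\|\widehat Q_t-Q_t^*\|_t,\qquad\beta_t=\|\hat e_t-e_t\|_t.
$$

We measure complexity as in Zhou et al. (2023) and Sakaguchi (2024). On a finite list of complete histories, the Hamming distance between two DTRs is the fraction of histories on which they disagree at some stage. Let $N(\epsilon,\Pi)$ be the supremum over lists of the $\epsilon$-covering number of $\Pi$.

**Assumption 4.2 (Complexity).** $\kappa(\Pi)=\int_0^1\sqrt{\log N(\epsilon^2,\Pi)}\,d\epsilon$ is finite.

This follows from the entropy condition of Sakaguchi (2024); see Lemma 4.2 there. For $\delta\in(0,1)$, write
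$$
\varepsilon_n=\frac{1+\kappa(\Pi)+\sqrt{\log(1/\delta)}}{\sqrt n}.
$$
The letter $C$ denotes constants that depend only on $(T,\eta)$ and may change between occurrences. The next theorem is our main result.

**Theorem 4.1.** Under Assumptions 2.1–2.3, 4.1 and 4.2, with probability at least $1-\delta$,
$$
R(\hat\pi^H)\le C\Big(\varepsilon_n+\sum_{t=1}^T\alpha_t\beta_t+\sum_{1\le t<s\le T}\min\{\beta_t\alpha_s,\ \beta_t\sqrt\Delta,\ \Delta\}\Big).
$$

*Proof.* See Appendix A. ∎

Errors of order $n^{-1/4}$ therefore give regret $O_p(n^{-1/2})$ without any specification condition. The estimator does not depend on $\delta$, so integrating the tail bound gives the same rate in expectation.

When $\Delta$ is small, stagewise optimization within $\Pi$ is enough.

**Theorem 4.2.** Under the same assumptions, with probability at least $1-\delta$,
$$
R(\hat\pi^B)\le C\Big(\varepsilon_n+\sum_{t=1}^T\alpha_t\beta_t+\Delta\Big).
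$$

*Proof.* See Appendix B. ∎

In ordinary Q-learning, $\widehat Q_t$ inherits the errors of later stages, which can bring the cross-stage products back. This can be avoided by fitting the Q-functions inside the recursion.

Split the sample into $2T$ blocks of size $m=\lfloor n/(2T)\rfloor\ge1$, giving each stage a regression block and a policy block. For $t=T,\dots,1$, construct $\widehat Q_t$, bounded by $T$, from the auxiliary sample, the later-stage fits and the stage-$t$ regression block. Then solve (3) on the stage-$t$ policy block. Call the result $\check\pi$.

**Proposition 4.3.** Let Assumptions 2.1–2.3 and 4.2 hold, and let $\hat e_t$ be as in Assumption 4.1. In each of the following cases, with probability at least $1-\delta$,
$$
R(\check\pi)\le C\Big(\varepsilon_n+\sum_{t=1}^T\omega_t+\Delta\Big).
$$

(i) The fits $\widehat Q_t$ are arbitrary, and $\omega_t=\mathbb E\big[I_t\,|(\widehat Q_t-Q_t^{\check\pi})(\hat e_t-e_t)|(H_t,A_t)\big]$.

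(ii) For each $t$, we are given a finite set $\mathcal F_t$ of functions bounded by $T$ and a number $\nu_t\in(0,1]$ such that
$$
\min_{f\in\mathcal F_t}\|f-Q_t^*\|_t\le\nu_t,\qquad\log(8n|\mathcal F_t|^2/\delta)\le m\nu_t^2.
$$
The fit $\widehat Q_t$ is the estimator (B.4) in Appendix B, and $\omega_t=\nu_t\beta_t$.

*Proof.* See Appendix B. ∎

Part (i) applies to fitted Q-evaluation. Assumption 4.1(i) of Sakaguchi (2024) bounds products of mean squared errors by $O_p(n^{-\tau})$. Its same-stage conditions alone give $\omega_t=O_p(n^{-\tau/2})$, by the Cauchy–Schwarz inequality applied arm by arm. We thus recover the rate $n^{-\min\{1/2,\tau/2\}}$ of that paper's main theorem without any of its cross-stage conditions.

In part (ii), $\mathcal F_t$ can be a net of a model for $Q_t^*$. Then $\nu_t$ is the usual entropy-based regression rate for that model alone, and nothing is assumed about $Q_t^\pi$ for other policies. For example, take $T=2$, $\Delta=0$, $\nu_1=\beta_2=n^{-2/5}$ and $\nu_2=\beta_1=n^{-1/10}$. Our bound is $O(n^{-1/2})$. With these error rates, the earlier theorem gives only $O_p(n^{-1/5})$.

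To show optimality, we use the following design.

**Design L.** Treatments lie in $\{-1,1\}$. The states are $S_t=X_t\in[0,1]$ for $t<T$ and $S_T=(X_T,U)\in[0,1]\times\{-1,0,1\}$. Each $\Pi_t$ is any class containing both constant policies. The nuisance estimates are $\hat e_t=1/2$ for all $t$, $\widehat Q_t=0$ for $t<T$, and $\widehat Q_T(H_T,a)=-\mathbf 1\{U=-a\}$.

Fix $\bar\alpha_t,\bar\beta_t,\bar\Delta\in[0,1]$ with $\max_t\bar\alpha_t\ge n^{-1/2}$. Let $\mathcal P$ consist of all distributions in this design that satisfy Assumptions 2.1–2.3 with $\eta=1/4$ and have $\alpha_t\le\bar\alpha_t$, $\beta_t\le\bar\beta_t$ and $\Delta\le\bar\Delta$.

**Theorem 4.4.** There is $c_T>0$, depending only on $T$, such that every estimator $\hat\pi$, possibly randomized and with values among all DTRs, satisfies
$$
\sup_{P\in\mathcal P}\mathbb E_P[R(\hat\pi)]\ge c_T\Big(n^{-1/2}+\sum_t\bar\alpha_t\bar\beta_t+\sum_{t<s}\min\{\bar\beta_t\bar\alpha_s,\ \bar\beta_t\sqrt{\bar\Delta},\ \bar\Delta\}\Big).
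$$

*Proof.* See Appendix C. ∎

For a fixed class with $\kappa(\Pi)<\infty$, Theorems 4.1 and 4.4 match up to constants, jointly in $n$ and all $2T+1$ error levels. The lower bound concerns analysts who know only the accuracy of the nuisance estimates. Further structure, such as smoothness, may permit faster rates.

**Remark 4.5 (Q-learning suffices for Theorem 4.1).** Let $\alpha'_t$ be the $\|\cdot\|_t$ distance from $\widehat Q_t$ to its own regression target $\mathbb E[Y_t+\widehat Q_{t+1}(H_{t+1},\hat\pi_{t+1}^Q)\mid H_t,A_t]$, with $\widehat Q_{T+1}=0$. Overlap and Jensen's inequality give $\alpha_t\le\alpha_t'+\eta^{-1/2}\alpha_{t+1}$. Hence the regret is at most $C(\varepsilon_n+\sum_{t\le s}\beta_t\alpha_s')$. Only $T$ regressions and $T$ propensity fits are needed, whatever the size of $\Pi$.

**Remark 4.6 (Costs of handover).** Algorithm 1 searches jointly over $\Pi$ and $T-1$ thresholds. We do not obtain its guarantee by stagewise search when $\Delta$ is large. After a handover, treatment may also depend on variables that $\Pi$ excludes. If this is unacceptable, the relevant rate is that of Theorem 5.1.

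## 5 Existing Approach

The shortcut of Zhang et al. (2013) maximizes the same criterion without handover:
$$
\hat\pi^S\in\arg\max_{\pi\in\Pi}\mathbb E_n[\widehat\Gamma_1(\pi)].
$$

**Theorem 5.1.** (i) Under the assumptions of Theorem 4.1, with probability at least $1-\delta$,
$$
R(\hat\pi^S)\le C\Big(\varepsilon_n+\sum_t\alpha_t\beta_t+\sum_{t<T}\min\{\beta_t\sqrt\Delta,\ \Delta\}\Big).
$$

(ii) In Design L, suppose that the policies in $\Pi_T$ do not depend on $U$. Every estimator $\hat\pi$ with values in $\Pi$ satisfies
$$
\sup_{P\in\mathcal P}\mathbb E_P[R(\hat\pi)]\ge c_T\Big(n^{-1/2}+\sum_t\bar\alpha_t\bar\beta_t+\sum_{t<T}\min\{\bar\beta_t\sqrt{\bar\Delta},\ \bar\Delta\}\Big).
$$

*Proof.* See Appendices A and C. ∎

The shortcut is thus rate-optimal among estimators that stay in $\Pi$, and it is doubly robust when $\Delta=0$. When $\Delta$ is of constant order, the early propensity errors enter at first order, and no estimator in $\Pi$ avoids this.

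Theorem 5.1 of Sakaguchi (2024) avoids that loss by using different information, namely estimates of every $Q_t^\pi$. For $\Delta>0$, neither that nuisance condition nor ours implies the other.

## 6 Conclusion

One Q-function per stage suffices for doubly robust learning of DTRs. Under correct specification, only same-stage products of nuisance errors matter, and backward induction is rate-optimal. Under misspecification, cross-stage products become unavoidable, and the optimal rate requires leaving the class. One threshold per stage after the first is enough to attain it.

# Appendix

## A Proofs of Theorems 4.1 and 5.1(i)

Define
$$
D_t^Q=I_t|\widehat Q_t-Q_t^*|(H_t,A_t),\qquad D_t^e=I_t|\hat e_t-e_t|(H_t,A_t)\in[0,1].
$$
Put $\rho_t=\mathbb E[D_t^QD_t^e]\le\alpha_t\beta_t$ and $\rho=\sum_t\rho_t$.

Let $\tilde e$ stand for either $e$ or $\hat e$. Let $\tilde w$ and $\widetilde\Gamma$ be the weights and the scores (2) formed with $\tilde e$, and let $\widetilde W(\sigma)=\mathbb E[\widetilde\Gamma_1(\sigma)]$. When $\tilde e=\hat e$, we write $\hat w$ and $\overline W$.

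**Lemma A.1.** For every feasible $\sigma$ and every $t$,
$$
\mathbb E[\widetilde\Gamma_t(\sigma)\mid H_t]=V_t^*(H_t)-\sum_{s\ge t}\mathbb E[\tilde w^\sigma_{t:s-1}G_s(H_s,\sigma_s)\mid H_t]+\mathrm{Rem}_t,
$$
where $|\mathrm{Rem}_t|\le C\sum_{s\ge t}\mathbb E[D_s^QD_s^e\mid H_t]$. If $\tilde e=e$, then $\mathrm{Rem}_t=0$.

*Proof.* Let $v_t=\mathbb E[\widetilde\Gamma_t(\sigma)\mid H_t]-V_t^*(H_t)$ and $v_{T+1}=0$. Since $H_{t+1}$ contains $(H_t,A_t)$,
$$
\mathbb E[Y_t+\widetilde\Gamma_{t+1}(\sigma)\mid H_t,A_t]=Q_t^*(H_t,A_t)+\mathbb E[v_{t+1}\mid H_t,A_t].
$$
Also, $f(H_t,\sigma_t)=\mathbb E[w^\sigma_{t:t}f(H_t,A_t)\mid H_t]$ for $f=\widehat Q_t-Q_t^*$. Substituting both identities into (2) gives
$$
v_t=-G_t(H_t,\sigma_t)+\mathbb E\big[(w^\sigma_{t:t}-\tilde w^\sigma_{t:t})(\widehat Q_t-Q_t^*)(H_t,A_t)+\tilde w^\sigma_{t:t}v_{t+1}\,\big|\,H_t\big].
$$
Iterate this identity, using $0\le\tilde w^\sigma_{t:t}\le\eta^{-1}$ and $|w^\sigma_{t:t}-\hat w^\sigma_{t:t}|\le\eta^{-2}D_t^e$. ∎

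For $\tilde e=e$, the lemma shows that $\widetilde W$ does not depend on $\widehat Q$. Taking $\widehat Q=0$ and using (1) gives $\widetilde W=W$ and
$$
W(\sigma)=\mathbb E[V_1^*(H_1)]-\sum_s\mathbb E[w^\sigma_{1:s-1}G_s(H_s,\sigma_s)].\tag{A.1}
$$

Let $J_s^\sigma=\prod_{r<s}\mathbf 1\{A_r=\sigma_r(H_r)\}$. Then $J_s^\sigma\le\tilde w^\sigma_{1:s-1}\le\eta^{-T}J_s^\sigma$. Replacing one factor at a time gives $|w^\sigma_{1:s-1}-\hat w^\sigma_{1:s-1}|\le CJ_s^\sigma\sum_{t<s}D_t^e$. Hence
$$
|\overline W(\sigma)-W(\sigma)|\le C\rho+C\sum_{t<s}\Phi_{t,s}(\sigma),\qquad\Phi_{t,s}(\sigma)=\mathbb E[J_s^\sigma D_t^eG_s(H_s,\sigma_s)].\tag{A.2}
$$

The terms $\Phi_{t,s}$ are not uniformly small, so we bound them only at near-maximizers. The next lemma integrates over thresholds, as in the proof of Doob's $L_2$ inequality.

**Lemma A.2.** Let $\mu$ be a finite measure, let $g,u\ge0$ be bounded, and let $\epsilon\ge0$. Suppose that
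$$
\int(g-u)\mathbf 1\{g>x\}\,d\mu\le\epsilon\qquad\text{for all }x\ge0.
$$
Then every function $b$ with values in $[0,1]$ satisfies $\int bg\,d\mu\le\|b\|_{L_2(\mu)}\|u\|_{L_2(\mu)}+\epsilon$.

*Proof.* Writing $g-x=(g-u)+(u-x)$ on $\{g>x\}$ gives
$$
\int(g-x)_+d\mu\le\epsilon+\int(u-x)_+d\mu.
$$
Let $c$ be the smallest $x\ge0$ with $\int(g-x)_+d\mu\le\epsilon$. If $c>0$, equality holds at $c$ by continuity. For $0\le x<c$ we then have
$$
\int(g\wedge c-x)_+d\mu=\int(g-x)_+d\mu-\epsilon\le\int(u-x)_+d\mu.
$$
For $x\ge c$ the leftmost integral vanishes. Integrating over $x\ge0$ gives $\int(g\wedge c)^2d\mu\le\int u^2d\mu$. Now write $g=g\wedge c+(g-c)_+$, and use Cauchy–Schwarz on the first part and $b\le1$ on the second. ∎

**Lemma A.3.** Let $\mathcal C$ be $\Pi$ or $\Pi^+$, and let $\sigma\in\mathcal C$ satisfy $\widetilde W(\sigma)\ge\sup_{\mathcal C}\widetilde W-\epsilon$. Then, for $t<s$:

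(i) $\Phi_{t,s}(\sigma)\le C\min\{\beta_t\sqrt\Delta,\Delta\}+C(\epsilon+\rho)$.

(ii) If $\mathcal C=\Pi^+$, then also $\Phi_{t,s}(\sigma)\le C\beta_t\sum_{r\ge s}\alpha_r+\epsilon$.

*Proof.* (i) Since $\sigma_1\in\Pi_1$, the DTR $(\sigma_1,\pi_2,\dots,\pi_T)$ belongs to $\mathcal C$ for every $\pi\in\Pi$. Compare it with $\sigma$ using Lemma A.1. The first-stage losses cancel, so
$$
\sum_{r\ge2}\mathbb E[\tilde w^\sigma_{1:r-1}G_r(H_r,\sigma_r)]\le\epsilon+C\rho+\eta^{-T}\sum_{r\ge2}\mathbb E[G_r(H_r,\pi_r)].
$$
Taking the infimum over $\pi$ shows that $L=\mathbb E[J_s^\sigma G_s(H_s,\sigma_s)]$ is at most $C(\Delta+\epsilon+\rho)$. As $D_t^e\le1$ and $G_s\le2T$,
$$
\Phi_{t,s}(\sigma)\le\min\{L,\ \beta_t\sqrt{2TL}\}.
$$
If $\epsilon+\rho\le\Delta$, this is at most $C\min\{\Delta,\beta_t\sqrt\Delta\}$. Otherwise it is at most $C(\epsilon+\rho)$.

(ii) Write $\sigma=\pi^\lambda$ and put
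$$
g=\widehat G_s(H_s,\sigma_s),\qquad u=\sum_{r\ge s}\mathbb E[D_r^Q\mid H_s].
$$
Both are functions of $H_s$, and $\|u\|_{L_2(P)}\le\sum_{r\ge s}\alpha_r$. By overlap, $|\widehat Q_r-Q_r^*|(H_r,a)\le\eta^{-1}\mathbb E[D_r^Q\mid H_r]$ for every feasible $a$. Therefore
$$
|\widehat G_r-G_r|(H_r,a)\le2\eta^{-1}\mathbb E[D_r^Q\mid H_r].\tag{A.3}
$$
The greedy rule has zero estimated loss, all true losses are nonnegative, and $|\mathrm{Rem}_s|\le Cu$. Lemma A.1 and (A.3) thus give
$$
\mathbb E[\widetilde\Gamma_s(\hat\pi^Q)\mid H_s]\ge V_s^*(H_s)-Cu,\qquad\mathbb E[\widetilde\Gamma_s(\sigma)\mid H_s]\le V_s^*(H_s)-g+Cu.\tag{A.4}
$$

Fix $x\ge0$, and obtain $\sigma'\in\Pi^+$ from $\sigma$ by replacing $\lambda_s$ with $\lambda_s\wedge x$. The two regimes agree before stage $s$. From stage $s$ on, there are two cases.

- On $\{g\le x\}$, either both regimes have handed over by stage $s$ or neither has. They then agree at every stage.
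- On $\{g>x\}$, we have $g>0$, so $\sigma$ has not handed over and $\widehat G_s(H_s,\pi_s)=g>x$. Thus $\sigma'$ follows $\hat\pi^Q$ from stage $s$ on.

By (2),
$$
\widetilde\Gamma_1(\sigma')-\widetilde\Gamma_1(\sigma)=\tilde w^\sigma_{1:s-1}\mathbf 1\{g>x\}\big(\widetilde\Gamma_s(\hat\pi^Q)-\widetilde\Gamma_s(\sigma)\big).
$$
Condition on $H_s$ and use (A.4). For a constant $C_0=C_0(T,\eta)$,
$$
\epsilon\ge\widetilde W(\sigma')-\widetilde W(\sigma)\ge\mathbb E\big[\tilde w^\sigma_{1:s-1}\mathbf 1\{g>x\}(g-C_0u)\big].
$$
Apply Lemma A.2 to $g$ and $C_0u$, with $d\mu=\tilde w^\sigma_{1:s-1}dP$ and $b=D_t^e$. This yields
$$
\mathbb E[J_s^\sigma D_t^eg]\le C\beta_t\sum_{r\ge s}\alpha_r+\epsilon.
$$
Finally, $G_s(H_s,\sigma_s)\le g+Cu$ by (A.3), and $\mathbb E[D_t^eu]\le\beta_t\sum_{r\ge s}\alpha_r$. ∎

The thresholds add only a constant to the complexity of the class.

**Lemma A.4.** With probability at least $1-\delta$,
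$$
\max_t\sup_{\sigma\in\Pi^+}\big|(\mathbb E_n-\mathbb E)[\widehat\Gamma_t(\sigma)]\big|\le C\varepsilon_n.
$$

*Proof.* Fix a list of histories and $\epsilon\in(0,1]$, and take an $\epsilon/2$-cover of $\Pi$. For a center $\pi$ and a stage $s$, the sets $\{i:\widehat G_s(h_s^{(i)},\pi_s)\le\lambda_s\}$ are nested in $\lambda_s$. Group them by relative size into intervals of length $\epsilon/(2T)$, and keep one threshold from each group. There are at most $3T/\epsilon$ groups.

Replacing a DTR by its center changes the handover regime on a fraction at most $\epsilon/2$ of the list. Replacing each threshold by its representative changes it on a further fraction at most $\epsilon/2$ in total. Thus
$$
N(\epsilon,\Pi^+)\le N(\epsilon/2,\Pi)(3T/\epsilon)^{T-1},\qquad\kappa(\Pi^+)\le\sqrt2\,\kappa(\Pi)+C.
$$

The scores are bounded by $C$ and depend on $\sigma$ only through $(\sigma_r(H_r))_r$. Their squared empirical $L_2$ distance is therefore at most $C$ times the Hamming distance. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) bound the expected supremum by $C(1+\kappa(\Pi^+))/\sqrt n$. The bounded differences inequality and a union bound over $t$ finish the proof. ∎

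*Proof of Theorems 4.1 and 5.1(i).* Let $\hat\sigma$ maximize $\mathbb E_n[\widehat\Gamma_1]$ over $\mathcal C\in\{\Pi,\Pi^+\}$. On the event of Lemma A.4, it is an $\epsilon$-maximizer of $\overline W$ with $\epsilon=C\varepsilon_n$. Let $\sigma^\dagger$ be an $\epsilon$-maximizer of $W$ over $\mathcal C$. Since $\Pi\subseteq\mathcal C$,
$$
R(\hat\sigma)\le2\epsilon+|W(\sigma^\dagger)-\overline W(\sigma^\dagger)|+|\overline W(\hat\sigma)-W(\hat\sigma)|.
$$
Bound both differences by (A.2). Apply Lemma A.3 to $\sigma^\dagger$ with $\tilde e=e$, and to $\hat\sigma$ with $\tilde e=\hat e$.

For $\mathcal C=\Pi$, part (i) gives Theorem 5.1(i). For $\mathcal C=\Pi^+$, the two parts together bound $\Phi_{t,s}$ at both regimes by
$$
C(\epsilon+\rho)+C\min\Big\{\beta_t\sum_{r\ge s}\alpha_r,\ \beta_t\sqrt\Delta,\ \Delta\Big\}.
$$
The minimum is at most $\sum_{r\ge s}\min\{\beta_t\alpha_r,\beta_t\sqrt\Delta,\Delta\}$. Summing over $t<s$ gives Theorem 4.1. ∎

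## B Proofs of Theorem 4.2 and Proposition 4.3

Let $\sigma$ be $\hat\pi^B$ or $\check\pi$. Define
$$
L_t=\sum_{s\ge t}\mathbb E[\hat w^\sigma_{t:s-1}G_s(H_s,\sigma_s)],\qquad\bar\rho_t=\sum_{s\ge t}\rho_s,
$$
with $L_{T+1}=\bar\rho_{T+1}=0$.

With probability at least $1-\delta/2$, each $\sigma_t$ maximizes $\mathbb E[\widehat\Gamma_t(\pi_t,\sigma_{(t+1):T})]$ over $\Pi_t$ up to $C\varepsilon_n$. For $\hat\pi^B$ this follows from Lemma A.4. For $\check\pi$, apply the same deviation bound over $\Pi$ to the stage-$t$ policy block, which is independent of $\widehat Q_t,\dots,\widehat Q_T$.

Lemma A.1 gives, for every $\pi_t\in\Pi_t$,
$$
\begin{aligned}
\mathbb E[\widehat\Gamma_t(\sigma)]&\le\mathbb E[V_t^*(H_t)]-L_t+C\bar\rho_t,\\
\mathbb E[\widehat\Gamma_t(\pi_t,\sigma_{(t+1):T})]&\ge\mathbb E[V_t^*(H_t)]-\mathbb E[G_t(H_t,\pi_t)]-L_{t+1}/\eta-C\bar\rho_t.
\end{aligned}
$$
Consequently,
$$
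L_t\le\Delta_t+L_{t+1}/\eta+C(\varepsilon_n+\bar\rho_t).\tag{B.1}
$$
By (A.1), $\sup_\Pi W\le\mathbb E[V_1^*(H_1)]-\Delta_1$. Since $\mathbb E[G_t(H_t,\sigma_t)]\le L_t$, another use of (A.1) gives
$$
R(\sigma)\le L_1-\Delta_1+\sum_{t\ge2}\eta^{1-t}L_t.\tag{B.2}
$$

*Proof of Theorem 4.2.* Iterate (B.1), substitute into (B.2), and use $\rho_t\le\alpha_t\beta_t$. ∎

For Proposition 4.3, it suffices to show that, with probability at least $1-\delta/2$,
$$
\rho_t\le C(\omega_t+L_{t+1}+\bar\rho_{t+1})\qquad\text{for all }t.\tag{B.3}
$$
Indeed, (B.1) then gives $L_t+\bar\rho_t\le\Delta_t+C(\varepsilon_n+\omega_t+L_{t+1}+\bar\rho_{t+1})$. Iterating this inequality and using (B.2) proves the claim.

*Proof of Proposition 4.3(i).* Subtracting the recursions for the two Q-functions gives
$$
(Q_t^*-Q_t^\sigma)(H_t,A_t)=\sum_{s>t}\mathbb E[w^\sigma_{t+1:s-1}G_s(H_s,\sigma_s)\mid H_t,A_t]\ge0.
$$
The mean of this difference is at most $\eta^{-T}L_{t+1}$. Since $D_t^e\le1$, we obtain $\rho_t\le\omega_t+\eta^{-T}L_{t+1}$, which implies (B.3). ∎

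For part (ii), fix $t$ and condition on the later-stage fits. Write $\nu=\nu_t$ and $\beta=\beta_t$, and set the members of $\mathcal F_t$ to zero at infeasible arms. The pseudo-outcome $\widetilde Y=I_t(Y_t+\widehat\Gamma_{t+1}(\sigma))$ is bounded by a known constant $\Lambda=\Lambda(T,\eta)\ge T$. By Lemma A.1,
$$
\xi:=\mathbb E\big|\mathbb E[\widetilde Y\mid H_t,A_t]-I_tQ_t^*(H_t,A_t)\big|\le L_{t+1}+C\bar\rho_{t+1}.
$$

This bias is small in $L_1$, but its $L_2$ norm can be of order $\sqrt\xi$. We therefore use a minimum-distance estimator in the style of Yatracos (1985), with clipped test functions. Let $\psi_c(x)=\max\{-1,\min\{x/c,1\}\}$, where $c$ ranges over the grid $\{2T\,2^{-j}:0\le j\le\lceil\log_2(1/\nu)\rceil\}$. Let $\mathbb E_m$ and $\|\cdot\|_{(m)}$ be the empirical mean and $L_2$ norm on the regression block. Define
$$
\widehat Q_t\in\arg\min_{f\in\mathcal F_t}\Psi(f),\qquad\Psi(f)=\max_{f'\in\mathcal F_t,\,c}\Big\{\mathbb E_m[(\widetilde Y-f)\psi_c(f'-f)]-4\Lambda\nu\|\psi_c(f'-f)\|_{(m)}\Big\}.\tag{B.4}
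$$

*Proof of Proposition 4.3(ii).* Write $\|\cdot\|$ for the $L_2(P)$ norm. Since $m\nu^2\ge1$, the grid has at most $2m\le n/T$ points. Apply Bernstein's inequality to $(\widetilde Y-f)\psi$ and to $\psi^2$, for each $\psi=\psi_c(f'-f)$. Outside an event of probability at most $4|\mathcal F_t|^2(n/T)\exp(-m\nu^2)\le\delta/(2T)$,
$$
|(\mathbb E_m-\mathbb E)[(\widetilde Y-f)\psi]|\le3\Lambda\nu\|\psi\|+2\Lambda\nu^2,\qquad\big|\|\psi\|_{(m)}^2-\|\psi\|^2\big|\le\sqrt2\,\nu\|\psi\|+\nu^2.
$$
The second inequality implies $\|\psi\|-2\nu\le\|\psi\|_{(m)}\le\|\psi\|+\nu$.

Choose $f^\circ\in\mathcal F_t$ with $\|f^\circ-Q_t^*\|_t\le\nu$. Every test function satisfies $|\mathbb E[(\widetilde Y-f^\circ)\psi]|\le\xi+\nu\|\psi\|$. Hence $\Psi(\widehat Q_t)\le\Psi(f^\circ)\le\xi+10\Lambda\nu^2$.

Put $d=f^\circ-\widehat Q_t=(\widetilde Y-\widehat Q_t)-(\widetilde Y-f^\circ)$. Taking $f'=f^\circ$ in $\Psi(\widehat Q_t)$ gives, for every $c$ in the grid,
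$$
\mathbb E[d\,\psi_c(d)]\le2\xi+8\Lambda\nu\|\psi_c(d)\|+16\Lambda\nu^2.\tag{B.5}
$$
At $c=2T$ we have $\psi_c(d)=d/(2T)$, so $\|d\|\le C_1(\nu+\sqrt\xi)$ for a constant $C_1\ge1$. We claim that
$$
\mathbb E[D_t^e|d|]\le C(\nu\beta+\xi).\tag{B.6}
$$

Suppose first that $\beta\le C_1(\nu+\sqrt\xi)$. The left side of (B.6) is at most $\beta\|d\|$. This is at most $2C_1\nu\beta$ if $\sqrt\xi\le\nu$, and at most $4C_1^2\xi$ otherwise.

Suppose next that $\beta>C_1(\nu+\sqrt\xi)$. Then $\beta>\nu$ and $\beta>\|\psi_{2T}(d)\|$. Let $c$ be the smallest grid point with $\|\psi_c(d)\|\le\beta$. By (B.5), $\mathbb E[d\,\psi_c(d)]\le2\xi+24\Lambda\nu\beta$. The pointwise inequality $|d|\le c|\psi_c(d)|+d\,\psi_c(d)$ gives
$$
\mathbb E[D_t^e|d|]\le c\beta\|\psi_c(d)\|+\mathbb E[d\,\psi_c(d)].
$$
If $c$ is the smallest point of the whole grid, the first term is at most $2T\nu\beta$. Otherwise $\beta<\|\psi_{c/2}(d)\|\le2\|\psi_c(d)\|$, and the first term is at most $2c\|\psi_c(d)\|^2\le2\mathbb E[d\,\psi_c(d)]$. This proves (B.6).

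Since $\rho_t\le\mathbb E[D_t^e|d|]+\nu\beta$, a union bound over $t$ gives (B.3). ∎

## C Proofs of Theorems 4.4 and 5.1(ii)

Each lower bound is a sum of at most $T^2+1$ terms, so it suffices to treat each nonzero term separately.

In all constructions, each $X_r$ is uniform on $[0,1]$ and independent of the past. Unless stated otherwise, treatments are fair coin flips, $U=0$, and outcomes are zero. Note that $\widehat Q_T=0$ when $U=0$. We specify distributions through their sequential conditional laws. Generating each variable from the observed past and independent noise gives potential outcomes that satisfy Assumption 2.1.

### C.1 Reduction to a Hidden Sign

Fix a stage $t$, $p\in(0,1]$ and $b\in[0,1/2]$, and let $\mathcal E=\{X_t\le p\}$. For $\theta\in\{-1,1\}$, we use an auxiliary model $M_\theta$ with an unobserved uniform sign $\zeta$. This sign is independent of $H_t$ and of all $X_r$, and it has no effect outside $\mathcal E$. On $\mathcal E$,
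$$
\mathbb P(A_t=a\mid H_t,\zeta)=\frac{1+\theta b\zeta a}2,\qquad\text{so}\qquad\mathbb E[\zeta\mid H_t,A_t]=\theta bA_t.\tag{C.1}
$$
After averaging over $\zeta$, the treatment $A_t$ is a fair coin flip. Let $W_\theta(\sigma)$ be the welfare in $M_\theta$ of a DTR $\sigma$, which cannot observe $\zeta$.

Now divide $[0,p]$ into $k$ equal intervals. For $z\in\{-1,1\}^k$, let $\zeta_z(x)$ equal $z_j$ on the left half of the $j$th interval and $-z_j$ on its right half. Let $P_{\theta,z}$ be $M_\theta$ with $\zeta$ replaced by $\zeta_z(X_t)$. The sign is now a function of the history, so ignorability holds. Moreover, all propensity scores are at least $1/4$, $\beta_t=b\sqrt p/2$, and $\beta_r=0$ for $r\ne t$.

**Lemma C.1.** Suppose that every $P_{\theta,z}$ belongs to $\mathcal P$, and that $Z$ has the same law under $M_1$ and $M_{-1}$. Then every estimator with values in a set $\Sigma$ of DTRs satisfies
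$$
\sup_{P\in\mathcal P}\mathbb E_P[R(\hat\pi)]\ge\frac12\sum_\theta\max_{\pi\text{ constant}}W_\theta(\pi)-\sup_{\sigma\in\Sigma}\frac12\sum_\theta W_\theta(\sigma).
$$

*Proof.* Constant DTRs belong to $\Pi$. Their welfare is the same under $P_{\theta,z}$ and $M_\theta$, because $\zeta_z(X_t)$ is uniform given $\mathcal E$, and the conditional laws below use $X_t$ only through $\mathcal E$ and the sign.

Draw $z$ uniformly. Consider the $n$ sampled individuals and one new individual treated according to $\hat\pi$. With probability at least $1-(n+1)^2/k$, no two of their values of $X_t$ fall in the same interval. Given such values, the signs of the individuals in $\mathcal E$ are independent and uniform, exactly as in $M_\theta$.

The expected welfare of $\hat\pi$, averaged over $z$, therefore differs from $\mathbb E_{M_\theta}[W_\theta(\hat\pi)]$ by at most $2T(n+1)^2/k$. Under $M_\theta$, the law of $\hat\pi$ does not depend on $\theta$. Average over $\theta$ and let $k\to\infty$. ∎

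### C.2 The Four Constructions

**Same-stage products.** Take $p=1$, $b=\bar\beta_t/2$ and $g=\bar\alpha_t/2$. Let $Y_t\in\{-1,1\}$ have conditional mean
$$
-g\zeta-gb(1-\theta A_t).
$$
By (C.1), its mean given $(H_t,A_t)$ in $M_\theta$ is $-gb$. The law of $Z$ thus does not depend on $\theta$.

Under $P_{\theta,z}$, the displayed mean equals $Q_t^*$ and is at most $2g=\bar\alpha_t$ in absolute value. The constant arm $\theta$ is optimal. Also, $V_t^*=-g\zeta$ has mean zero given the earlier stages. Hence $Q_r^*=0$ for $r\ne t$, $\Delta=0$, and $P_{\theta,z}\in\mathcal P$.

The best constant DTR has welfare zero, while every DTR has $\frac12\sum_\theta W_\theta=-gb$. Lemma C.1 gives the lower bound $\bar\alpha_t\bar\beta_t/4$.

**Cross-stage terms.** Fix $s>t$ and set
$$
\gamma=\min\{\bar\alpha_s,\sqrt{\bar\Delta},\bar\Delta/\bar\beta_t\},\qquad\sqrt p=\max\{\bar\beta_t,\gamma\},\qquad b=\frac{\bar\beta_t}{2\sqrt p},\qquad g=\frac\gamma{2\sqrt p}.\tag{C.2}
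$$
Then $b,g\le1/2$, $2g\sqrt p\le\bar\alpha_s$ and $2gp\le\bar\Delta$. Moreover,
$$
4gbp=\min\{\bar\beta_t\bar\alpha_s,\ \bar\beta_t\sqrt{\bar\Delta},\ \bar\Delta\}.
$$
Let $Y_s\in\{-1,0\}$ equal $-1$ with conditional probability
$$
\mathbf 1_{\mathcal E}\,g(1+\theta bA_tA_s)\mathbf 1\{A_s\ne\zeta\}.
$$
In $M_\theta$, on $\mathcal E$, (C.1) gives $\mathbb P(\zeta\ne A_s\mid H_s,A_s)=(1-\theta bA_tA_s)/2$. The observed probability of $Y_s=-1$ is therefore $\mathbf 1_{\mathcal E}\,g(1-b^2)/2$ for both values of $\theta$.

Under $P_{\theta,z}$, the arm $\zeta$ yields $V_s^*=0$, so $Q_r^*=0$ for $r\ne s$. Also $\alpha_s\le2g\sqrt p$ and $\Delta\le2gp$. Thus $P_{\theta,z}\in\mathcal P$.

In $M_\theta$, the treatments $A_t^\sigma,A_s^\sigma$ assigned by a DTR are independent of $\zeta$, and their joint law with $\mathcal E$ does not depend on $\theta$. Hence
$$
W_\theta(\sigma)=-\frac g2\,\mathbb E[\mathbf 1_{\mathcal E}(1+\theta bA_t^\sigma A_s^\sigma)].
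$$
The average over $\theta$ is $-gp/2$, and the best constant DTR attains $-gp(1-b)/2$. Lemma C.1 gives the lower bound $gbp/2$, as required.

**Estimators confined to $\Pi$.** Fix $t<T$ and use (C.2) with $\bar\alpha_s$ replaced by one. Then $4gbp=\min\{\bar\beta_t\sqrt{\bar\Delta},\bar\Delta\}$. Let $U$ take each of the values $1$ and $-1$ with conditional probability
$$
\tfrac12\mathbf 1_{\mathcal E}\,g(1+\theta bA_t)\mathbf 1\{\zeta=-1\},
$$
and let $Y_T=-\mathbf 1\{U=-A_T\}$. By (C.1), the observed probability of each value is $\mathbf 1_{\mathcal E}\,g(1-b^2)/4$ for both $\theta$.

Under $P_{\theta,z}$ we have $Q_T^*=\widehat Q_T$ and $V_T^*=0$. Thus every $\alpha_r$ is zero, $\Delta\le2gp$, and $P_{\theta,z}\in\mathcal P$.

A DTR $\sigma\in\Pi$ ignores $U$, so
$$
W_\theta(\sigma)=-\frac g4\,\mathbb E[\mathbf 1_{\mathcal E}(1+\theta bA_t^\sigma)].
$$
Lemma C.1 with $\Sigma=\Pi$ gives the lower bound $gbp/4$.

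**Sampling error.** No hidden sign is needed here. Choose $t$ with $\bar\alpha_t\ge n^{-1/2}$ and put $g=1/(2\sqrt n)$. Let $Y_t\in\{-1,1\}$ have conditional mean $-g\mathbf 1\{A_t\ne\theta\}$. Then $V_t^*=0$ and $\Delta=0$, and both distributions belong to $\mathcal P$.

The Kullback–Leibler divergence between the two samples is at most $ng^2/(1-g^2)\le1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Regret equals $g$ times the probability of assigning the arm $-\theta$ at stage $t$. Its expectation, averaged over $\theta$, is therefore at least $g/4$.

The first, second and fourth constructions prove Theorem 4.4. The first, third and fourth prove Theorem 5.1(ii). ∎
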